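# Dimension-Free Sample Size Bounds for Decision Theoretic Learning with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Haussler's decision theoretic learning model when the actions form a convex set in an arbitrary vector space and the loss is bounded and convex in the action (precisely, a supremum of affine functions). Here empirical risks need not converge uniformly, and their minimizers can overfit at every sample size. We show that the *average* of arbitrary empirical risk minimizers over random halves of the sample has expected excess risk at most twice the Rademacher average of a single real-valued class, obtained by applying the slopes of the loss to the decision rules. In the worst case over losses with a given bounded symmetric set of slopes, no method returning convex combinations of the rules improves on this bound by more than a factor of 14.

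This determines, up to absolute constants, the minimax rate of convex Lipschitz stochastic optimization over every bounded convex set in every normed space. In particular, such problems are learnable on the unit ball of a Banach space exactly when the space has nontrivial Rademacher type, which is strictly less than on-line learning requires. We also extend Haussler's pseudo dimension bound from real actions to vector actions with these convex losses. The learned rule lies in the convex hull of the class, and computational cost is disregarded.

## 1 Introduction

Haussler's generalization of the PAC model [Hau92] allows a decision rule to take its values in any set of actions. It offers two ways to bound the sample size: the pseudo dimension, and the capacity of the class in a metric on the actions. When the actions are vectors or functions, three difficulties arise.

1. The pseudo dimension of a class of rules is defined only for real actions. Capacity is more general, but it grows with the dimension of the action space, and it is infinite for the constant rules into the ball of an infinite dimensional Hilbert space. Later contraction inequalities for vector-valued classes [Mau16, FR19, LDZK19] also pay for the number of outputs in general.

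2. This is not a defect of the analysis. Even for convex Lipschitz losses, uniform convergence can fail and empirical risk minimizers can overfit [SSSS10, Fel16].

3. The standard remedies are strongly convex regularization and conversion from on-line learning. These need special geometry, and they miss very simple classes. Thresholds, for example, have pseudo dimension one and cannot be learned on-line.

What, then, governs the sample size when the actions are vectors? For convex losses we show that it is enough to look at each action through one linear functional at a time. The ordinary theory of real-valued classes then gives the answer, provided that the learner averages empirical minimizers instead of choosing one.

### 1.1 Overview of the framework

There is an instance space $X$, an outcome space $Y$, and a decision space $A$, which is a convex subset of a real vector space $V$. We are given a nonempty class $\mathcal H$ of decision rules $h:X\to A$ and a loss $l:Y\times A\to[0,M]$. Examples $z=(x,y)$ are drawn independently from an unknown distribution $P$. The risk of a rule is $r(h)=\mathbf E\,l(y,h(x))$, and $r^*=\inf_{h\in\mathcal H}r(h)$.

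The learner may return a rule in $\mathrm{co}(\mathcal H)$, the set of finite convex combinations of rules in $\mathcal H$. When $\mathcal H$ is convex, this is the requirement made in [Hau92].

**Definition 1.** Let $G$ be a nonempty set of linear functionals on $V$. The loss $l$ is *$G$-convex* if each $l(y,\cdot)$ is, on $A$, a supremum of functions of the form $a\mapsto c+g(a)$ with $c\in\mathbb R$ and $g\in G$.

Three cases are worth keeping in mind.

* If $V$ is normed and $l(y,\cdot)$ is convex and $K$-Lipschitz, the Hahn–Banach theorem lets us take for $G$ the ball of radius $K$ in the dual space.
* If $V=\mathbb R^k$ and $l(y,\cdot)$ is convex and lower semicontinuous, we may take all linear functionals. No Lipschitz bound is needed.
* If actions are functions and the loss is the largest absolute error over a set of points specified by $y$, we may take the point evaluations and their negatives.

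**Definition 2.** Let $\mathcal H_G$ be the class of real-valued functions $(x,g)\mapsto g(h(x))$ on $X\times G$, for $h\in\mathcal H$. Its worst case Rademacher average is

$$R_n=\sup_{(x_i,g_i)\in X\times G}\ \mathbf E\,\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\,g_i(h(x_i)),$$

where the $\sigma_i$ are independent uniform signs.

There is one sign per example, whatever the dimension of $V$.

### 1.2 Summary and discussion of the results

Our learning method keeps each example with probability $1/2$, minimizes empirical risk on those kept, and averages the resulting rule over the random choices. This is a form of bagging [Bre96, BY02]. It uses no regularizer, and it is not told $G$ or any norm. For bounded $G$-convex losses and exact minimization we prove the following.

* On $m$ examples its expected risk is at most $r^*+2R_{m+1}$ (Theorem 1).
* After one further averaging, the bounds hold with high probability. If $\mathcal H_G$ has pseudo dimension $d\ge1$, then $O(M^2(d+\ln(1/\delta))/\epsilon^2)$ examples give excess risk $\epsilon$. Haussler's formula for relative error also holds with this $d$ (Theorem 2).
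* If the loss is curved, the excess risk falls at the faster rate $d\ln m/m$ (Theorem 3).
* If $G$ is symmetric and bounded on $A$, there is a linear loss on which every method with values in $\mathrm{co}(\mathcal H)$ has worst case excess risk at least $R_m/7$. If $R_n\not\to0$, no method of any kind learns this loss (Theorem 4).

Thus, for methods with values in $\mathrm{co}(\mathcal H)$, the linear loss is the hardest $G$-convex loss up to a constant factor, and one method is nearly minimax optimal for all $\mathcal H$ and $G$ at once.

To our knowledge this is new even when $X$ is a single point, the case known as stochastic convex optimization. There, the general dimension-free upper bounds come from mirror descent and are governed by martingale type [ST10, SST11]. The lower bounds are governed by Rademacher type, and the two match only under further hypotheses on the space [Sri12]. For empirical minimizers themselves, Carmon, Livni and Yehudayoff [CLY24] give a bound in terms of the linear Rademacher average, but with an additional $\tilde O(k/\epsilon)$ examples in dimension $k$. Averaging removes that term.

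### 1.3 Overview of the methods

We bound the leave-one-out loss on every fixed sample, in the manner of [HLW94]. Once the sample is fixed, the averaged prediction at each omitted instance is a fixed action. We replace the loss by its tangent there. These tangents do not depend on which half of the sample is chosen, so the random half supplies the signs of a Rademacher average.

The closest earlier idea is due to Soloff, Barber and Willett [SBW24a, SBW24b]. They write the influence of one example on a bagged average as a covariance with its inclusion indicator, and they bound these influences in Hilbert norm. Combined with Jensen's inequality, that already gives the $1/\sqrt m$ rate for constant rules in a Hilbert ball. Our step is to measure the influence of each example only at its own instance, against one functional, and to bound the total by the complexity of the class.

Bagging has also been used to obtain optimal PAC bounds [Lar23], and for robust classification with sample size linear in the VC dimension [Mon26]. We claim no priority for the Boolean case of section 5.2. The passage to high probability follows [ACSZ23] and [DKY24]. The offset averages in section 3 are in the style of [LRS15]. The lower bound uses a familiar random sign construction (see [Sri12]).

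### 1.4 Organization and notation

Section 2 gives the method and the basic bound. Section 3 treats the pseudo dimension, section 4 the lower bound, and section 5 some applications. One concentration argument is deferred to the appendix.

We write $C$ for an absolute constant that may change between occurrences. The pseudo dimension $\dim_P(F)$ of a real-valued class $F$ is the largest $d$ for which there are points $u_1,\dots,u_d$ and reals $s_1,\dots,s_d$ such that the conditions $f(u_i)>s_i$ take all $2^d$ combinations of truth values as $f$ ranges over $F$.

We assume that the losses of the rules considered are jointly measurable in the training and test examples. This is automatic when $P$ has countable support.

## 2 Learning by averaging empirical minimizers

### 2.1 The learning method

**Definition 3.** A *minimizer with tolerance* $\eta\ge0$ assigns to every finite sequence of examples a rule in $\mathcal H$ whose average loss on that sequence is within $\eta$ of the infimum over $\mathcal H$. On the empty sequence it returns any rule in $\mathcal H$.

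Given a sample $\vec z$, keep each example independently with probability $1/2$, put those kept in uniformly random order, and apply the minimizer. The *bagged rule* $\mathcal B(\vec z)$ is the expectation of the rule obtained.

This expectation is a finite average. Hence $\mathcal B$ is deterministic, symmetric in the examples, and takes values in $\mathrm{co}(\mathcal H)$. The minimizer may break ties in any way.

Fix a sequence $\vec z=(z_1,\dots,z_n)$. Let $a_i$ be the action taken at $x_i$ by the bagged rule trained on the other $n-1$ examples, and put

$$\Lambda=\sum_{i=1}^n l(y_i,a_i),\qquad \Lambda^*=\inf_{h\in\mathcal H}\sum_{i=1}^n l(y_i,h(x_i)).$$

Let $h_\sigma$ be the output of the minimizer on the examples with $\sigma_i=+1$, taken in uniformly random order. As long as $\vec z$ is fixed, expectations are over the signs and this order.

**Lemma 1.** For every $\vec z$ and every $i$,

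$$a_i=\mathbf E\big[(1-\sigma_i)\,h_\sigma(x_i)\big].\tag{1}$$

Moreover,

$$\mathbf E\sum_{i=1}^n(1+\sigma_i)\,l(y_i,h_\sigma(x_i))\le\Lambda^*+\eta n.\tag{2}$$

*Proof.* The right side of (1) is the mean of $h_\sigma(x_i)$ given $\sigma_i=-1$. Under this condition the minimizer receives a uniform subset of the other examples in uniform order, so the mean is $a_i$.

For (2), fix $h\in\mathcal H$. For every choice of signs and order, the sum on the left is at most $\sum_i(1+\sigma_i)(l(y_i,h(x_i))+\eta)$. Take expectations, and then the infimum over $h$. □

### 2.2 The basic bound

**Lemma 2.** If $l$ is $G$-convex, then for every sequence of $n$ examples,

$$\Lambda\le\Lambda^*+\eta n+2nR_n.$$

*Proof.* Fix $\tau>0$. For each $i$ choose an affine function $t_i(a)=c_i+g_i(a)$, with $g_i\in G$, such that

$$t_i\le l(y_i,\cdot)\ \text{ on }A,\qquad t_i(a_i)\ge l(y_i,a_i)-\tau.$$

These functions depend on $\vec z$ but not on the signs or the order. Since $t_i$ is affine and $\mathbf E(1-\sigma_i)=1$, equation (1) gives

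$$\Lambda-n\tau\le\sum_i t_i(a_i)=\mathbf E\sum_i(1-\sigma_i)\,t_i(h_\sigma(x_i)).\tag{3}$$

Because $\mathbf E\,\sigma_ic_i=0$, the right side equals

$$\mathbf E\sum_i(1+\sigma_i)\,t_i(h_\sigma(x_i))+2\,\mathbf E\sum_i(-\sigma_i)\,g_i(h_\sigma(x_i)).$$

The first term is at most $\Lambda^*+\eta n$ by (2). The second is at most $2nR_n$, since $h_\sigma\in\mathcal H$ and $-\sigma$ has the same distribution as $\sigma$. Now let $\tau\to0$. □

**Theorem 1.** Let $l$ be bounded and $G$-convex, and let the minimizer have tolerance $\eta$. For every distribution $P$ and every $m\ge1$,

$$\mathbf E\,r(\mathcal B(z_1,\dots,z_m))\le r^*+2R_{m+1}+\eta.$$

*Proof.* Apply Lemma 2 to $n=m+1$ independent examples. By symmetry, $\mathbf E\Lambda/n$ is the expected risk of $\mathcal B$ on $m$ examples. Also $\mathbf E\Lambda^*/n\le r^*$. □

The quantity $R_n$ is the same for $\mathcal H$ and $\mathrm{co}(\mathcal H)$. So by minimizing over the convex hull we can compete with the whole hull at no extra cost. We will use three further properties of $R_n$.

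**Lemma 3.**

1. $R_n$ is nonincreasing in $n$, and $nR_n$ is nondecreasing.
2. $R_{8n}\ge\frac{35}{128}R_n$.
3. $R_n$ is unchanged if $G$ is replaced by the closure, under pointwise convergence, of the convex hull of $G\cup-G$.

*Proof.* A sum of $n$ terms is $1/(n-1)$ times the total of the $n$ sums that omit one term. This gives $R_n\le R_{n-1}$. By Jensen's inequality, adding a term with an independent sign cannot lower an expected supremum. This proves part 1.

For part 2, repeat each of $n$ pairs $(x_i,g_i)$ eight times. The sum of eight signs has the distribution of a uniform sign times an independent magnitude of mean $35/16$. Jensen's inequality applied to the magnitudes gives $8nR_{8n}\ge(35/16)\,nR_n$.

For part 3, note that the expected supremum in Definition 2 is convex, even, and lower semicontinuous in each $g_i$. □

## 3 Bounds in terms of the pseudo dimension

We use three known facts. Let $F$ be a class of functions from $\{1,\dots,n\}$ into $[0,M]$, with $\dim_P(F)\le d$ and $d\ge1$.

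**(P1)** For any real-valued class, adding a fixed function or composing with a fixed monotone function does not increase the pseudo dimension [Hau92, Theorem 5].

**(P2)** If $n\ge d$, there is $F_0\subseteq F$ with $\ln|F_0|\le Cd\ln(en/d)$ such that every $f\in F$ has some $f'\in F_0$ with $\sum_i|f(i)-f'(i)|\le Md$. This is [Hau92, Theorem 6] at radius $Md/n$.

**(P3)** For all real weights $w_i$,

$$\mathbf E\sup_{f\in F}\Big|\sum_i\sigma_iw_if(i)\Big|\le CM\Big(d\sum_iw_i^2\Big)^{1/2}.$$

This follows from the same packing theorem and Dudley's entropy integral (see [vdVW96, sections 2.2 and 2.6]).

We also use the following consequence of Jensen's inequality. If $\mathbf Ee^{\lambda Z_j}\le1$ for $j=1,\dots,N$ and some $\lambda>0$, then

$$\mathbf E\max_jZ_j\le(\ln N)/\lambda.\tag{4}$$

### 3.1 Additive and relative error

The functions in $\mathcal H_G$ may be unbounded. Truncating the tangents removes this difficulty.

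**Lemma 4.** Let $l:Y\times A\to[0,M]$ be $G$-convex, with $\dim_P(\mathcal H_G)\le d$ and $n\ge d\ge1$. For every sequence of $n$ examples:

1. $\Lambda\le\Lambda^*+\eta n+CM\sqrt{dn}$.
2. If $0<\beta\le1/3$ and $c=(1+\beta)/(1-\beta)$, then
$$\Lambda\le c(\Lambda^*+\eta n)+\frac{CMd}{\beta}\ln\frac{en}{d}.$$

*Proof.* Take the $t_i$ from the proof of Lemma 2, and set

$$f_h(i)=\max\{0,t_i(h(x_i))\},\qquad F=\{f_h:h\in\mathcal H\}.$$

Then $0\le f_h(i)\le l(y_i,h(x_i))\le M$, and $\dim_P(F)\le d$ by (P1). Inequality (3) remains true with $f_{h_\sigma}(i)$ in place of $t_i(h_\sigma(x_i))$.

For $0\le\beta\le1/3$ we have the identity

$$1-\sigma_i=c(1+\sigma_i)+(1+c)(-\sigma_i-\beta).$$

Together with (2), it gives

$$\Lambda-n\tau\le c(\Lambda^*+\eta n)+(1+c)\,\mathbf E\sup_{f\in F}\sum_i(\sigma_i-\beta)f(i).$$

For part 1, take $\beta=0$ and use (P3).

For part 2, put $\lambda=2\beta/M$. For each $f\in F$,

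$$\mathbf E\exp\Big(\lambda\sum_i(\sigma_i-\beta)f(i)\Big)\le\exp\Big(\big(\tfrac12\lambda^2M-\lambda\beta\big)\sum_if(i)\Big)=1.$$

By (P2) and (4), the expected supremum is at most $(M/2\beta)\ln|F_0|+2Md$.

In both cases the bound does not depend on $\tau$, which we let tend to zero. □

To obtain high confidence we average once more. For $m\ge2$, let $\bar{\mathcal B}$ be the average of the rules $\mathcal B(z_1,\dots,z_t)$ over $\lceil m/2\rceil\le t<m$.

**Lemma 5.** Let $l$ be convex in the action, with values in $[0,M]$. Suppose that $\Lambda\le c\Lambda^*+n\rho$ for every sequence of length $n$ with $m/2<n\le m$, where $1\le c\le2$ and $\rho\ge0$. Then for $0<\lambda\le1/5$ and $0<\delta<1$, with probability at least $1-\delta$,

$$r(\bar{\mathcal B})\le c(1+7\lambda)\,r^*+\frac32\rho+\frac{30M\ln(4/\delta)}{\lambda m}.$$

The proof is in the appendix.

**Theorem 2.** Let $l:Y\times A\to[0,M]$ be $G$-convex, let $m\ge2$, and let $0<\delta<1$. For every $P$, each of the following risk bounds holds with probability at least $1-\delta$.

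1. $r(\bar{\mathcal B})\le r^*+3R_{\lceil m/2\rceil}+\frac32\eta+37M\sqrt{\ln(4/\delta)/m}$.

2. Assume $\dim_P(\mathcal H_G)\le d$ with $d\ge1$. If $0<\epsilon\le M$ and $\eta\le\epsilon/3$, then $r(\bar{\mathcal B})\le r^*+\epsilon$ whenever
$$m\ge\frac{CM^2}{\epsilon^2}\Big(d+\ln\frac1\delta\Big).$$

3. With the same $d$, let $0<\alpha<1$, $0<\nu\le M$ and $\eta\le\alpha\nu/6$. Then $r(\bar{\mathcal B})\le(1+\alpha)r^*+\alpha\nu$ whenever
$$m\ge\frac{CM}{\alpha^2\nu}\Big(d\ln\frac{2M}{\alpha\nu}+\ln\frac1\delta\Big).$$

*Proof.* For part 1, put $\lambda=\sqrt{\ln(4/\delta)/m}$. If $\lambda>1/5$ the claim is trivial. Otherwise apply Lemma 5 with $c=1$ and $\rho=2R_{\lceil m/2\rceil}+\eta$, as Lemmas 2 and 3 permit, and use $r^*\le M$.

Part 2 is the same argument with $\rho=\eta+CM\sqrt{d/m}$, supplied by Lemma 4.

For part 3, take $\beta=\alpha/10$ in Lemma 4 and $\lambda=\alpha/30$ in Lemma 5. Then $c(1+7\lambda)\le1+\alpha$, so

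$$r(\bar{\mathcal B})\le(1+\alpha)r^*+3\eta+\frac{CM}{\alpha m}\Big(d\ln\frac{em}{d}+\ln\frac4\delta\Big).$$

For the stated $\eta$ and $m$, each of the last two terms is at most $\alpha\nu/2$. □

The conclusion of part 3 implies Haussler's criterion $r\le\frac{1+\alpha}{1-\alpha}r^*+\frac{\alpha\nu}{1-\alpha}$. The sample size is the one he obtains for real actions and monotone losses [Hau92, equation (5)]. Neither the dimension of $V$ nor a Lipschitz bound appears in it.

### 3.2 Curved losses

The same bagged rule converges faster when the loss is curved.

**Theorem 3.** Let $l$ be bounded and let $\gamma>0$. Suppose that for every $y$ and every $a\in A$ there is $g\in G$ such that, for all $b\in A$,

$$|g(b-a)|\le1/\gamma,\qquad l(y,b)\ge l(y,a)+g(b-a)+\gamma\,g(b-a)^2.$$

If $\dim_P(\mathcal H_G)\le d$ and $n=m+1\ge d\ge1$, then

$$\mathbf E\,r(\mathcal B)\le r^*+\eta+\frac{Cd\ln(en/d)}{\gamma n}.$$

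For finite $\mathcal H$, the last term can be replaced by $9\ln|\mathcal H|/(2\gamma n)$.

For example, the squared distance on the unit ball of a Hilbert space satisfies the two displayed conditions with $\gamma=1/16$.

*Proof.* Fix $\vec z$, choose $g_i$ for the pair $(y_i,a_i)$, and put $v_i(h)=g_i(h(x_i)-a_i)$. By (1), $\mathbf E(1-\sigma_i)v_i(h_\sigma)=0$. Inserting the assumed lower bound for the loss into (2) therefore gives

$$\Lambda-\Lambda^*-\eta n\le\mathbf E\sup_{h\in\mathcal H}\sum_i\phi(\sigma_i,v_i(h)),$$

where $\phi(\sigma,v)=-\sigma(2v+\gamma v^2)-\gamma v^2$.

For $|v|\le1/\gamma$ we have $|2v+\gamma v^2|\le3|v|$. Hence, with $\lambda=2\gamma/9$,

$$\mathbf E\,e^{\lambda\phi(\sigma,v)}\le e^{(9\lambda^2/2-\lambda\gamma)v^2}=1.$$

For finite $\mathcal H$, apply (4). In general, the $v_i(h)$ lie in an interval of length $2/\gamma$, on which $\phi$ is 6-Lipschitz in $v$. So (P1), (P2) and (4) bound the expected supremum by $Cd\ln(en/d)/\gamma$. Finish as in Theorem 1. □

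## 4 A matching lower bound

In this section we assume that $G=-G$ and that

$$D=\sup\{g(a-b):g\in G,\ a,b\in A\}<\infty.$$

Fix $a_0\in A$. The *linear loss* has outcome space $G$ and is given by $l(g,a)=D+g(a-a_0)$. It is bounded and $G$-convex.

For a loss $l$, define

$$\mu_m(l)=\inf_{\hat h}\ \sup_P\ \big(\mathbf E\,r(\hat h)-r^*\big).$$

Here $\hat h$ ranges over all learning methods, possibly randomized, that use $m$ examples and take values in $\mathrm{co}(\mathcal H)$. The distribution $P$ ranges over those of finite support. Let $\mu_m$ be the supremum of $\mu_m(l)$ over all bounded $G$-convex losses.

**Theorem 4.** Under these assumptions:

1. For every $m\ge1$,
$$\tfrac17R_m\le\mu_m\le2R_m.$$
The lower bound holds already for the linear loss.

2. Every bounded $G$-convex loss is learnable, to any accuracy and confidence with a sample size independent of $P$, if and only if $R_n\to0$. This remains true if the learner may return arbitrary rules $X\to A$.

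*Proof.* The upper bound follows from Theorem 1, Lemma 3, and letting $\eta\to0$. Sufficiency in part 2 follows from Theorem 2.

For the converse statements, fix $n$ pairs $(x_i,g_i)$ and draw random signs $\sigma$. Let $P_\sigma$ be the distribution of $(x_i,-\sigma_ig_i)$ for a uniform index $i$. For the linear loss,

$$n\big(r(\hat h)-r^*\big)=\sup_{h\in\mathcal H}\sum_i\sigma_ig_i(h(x_i))-\sum_i\sigma_ig_i(\hat h(x_i)).\tag{5}$$

Condition on the sequence of indices drawn for the training sample. It is independent of $\sigma$. Let $I$ be the set of these indices, so that $|I|\le m$. For $i\notin I$, the sign $\sigma_i$ is independent of $\hat h$, and the $i$th term in the last sum of (5) has mean zero.

If $\hat h\in\mathrm{co}(\mathcal H)$, the remaining terms have total mean at most

$$\mathbf E\sup_{h\in\mathcal H}\sum_{i\in I}\sigma_ig_i(h(x_i))\le|I|\,R_{|I|}\le mR_m.$$

Averaging (5) and taking the supremum over the pairs gives

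$$\mu_m(l)\ge R_n-\frac mnR_m.$$

With $n=8m$, Lemma 3 shows that this is at least $\frac{19}{128}R_m\ge\frac17R_m$.

If $\hat h$ is an arbitrary rule, each term with $i\in I$ has mean $\mathbf E\,\sigma_ig_i(\hat h(x_i)-a_0)\le D$. The worst case expected excess risk is then at least $R_n-mD/n$ for every $n$. It is therefore at least $\lim_nR_n$, whatever the value of $m$. Since the loss is bounded, a positive limit rules out learning to arbitrary accuracy and confidence. □

## 5 Some applications

In this section, a Lipschitz loss on a bounded set $A$ is normalized by subtracting $\inf_al(y,a)$. This makes it bounded, and changes neither the minimizers nor the excess risk.

### 5.1 Stochastic convex optimization

Let $X$ be a single point, so that a decision rule is just an action, and take $\mathcal H=A$.

**Corollary 1.** Let $A$ be a bounded convex subset of a normed space $V$. The minimax excess risk $\mu_m$ for convex 1-Lipschitz losses on $A$ lies between $R_m/7$ and $2R_m$, where

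$$R_m=\sup_{\|g_i\|\le1}\mathbf E\sup_{a\in A}\frac1m\sum_{i=1}^m\sigma_ig_i(a).$$

When $A$ is the unit ball of a Banach space, all these losses are learnable if and only if the space has Rademacher type $p$ for some $p>1$.

*Proof.* The first statement is Theorem 4. For the unit ball,

$$R_m=\sup_{\|g_i\|\le1}\frac1m\,\mathbf E\Big\|\sum_i\sigma_ig_i\Big\|.$$

If the dual space has type $p>1$, this is $O(m^{1/p-1})$ by the definition of type. Otherwise, by Pisier's theorem, the dual contains almost isometric copies of $\ell_1^m$ for every $m$, and $R_m=1$. Finally, a Banach space has nontrivial type if and only if its dual does. Both facts are in [DJT95, chapter 13]. □

On-line learning of the same losses on the unit ball requires a superreflexive space [ST10, Pis75]. James constructed a nonreflexive space of type 2 [Jam78]. Its unit ball is therefore learnable from random examples but not on-line.

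Here is an elementary example of the same gap. Give $\mathbb R^k$ the maximum norm and let

$$A=\{a:1\ge a_1\ge\dots\ge a_k\ge0\}.$$

By Lemma 3 we may take the $g_i$ to be coordinates. The extreme points of $A$ are strings of ones followed by zeros. Thus $nR_n$ is at most the expected maximum of a simple random walk of length $n$, which is at most $\sqrt n$ by the reflection principle. For every $k$ and every convex 1-Lipschitz loss, the bagged rule with $\eta=0$ has expected excess risk at most $2/\sqrt{m+1}$.

Now let $k>2^m$. Both of the usual approaches fail.

* *Empirical minimization.* Let $y$ be a uniform random subset of $\{1,\dots,k-1\}$, and let $l(y,a)=\frac12\max_{j\in y}(a_j-a_{j+1})$, with value 0 for empty $y$. With probability at least $1-1/e$, some $j$ lies in none of the $m$ sampled sets. The action consisting of $j$ ones followed by zeros then has empirical risk 0 and true risk $1/4$, while $r^*=0$.
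* *On-line learning.* Binary search over the coordinates, using the linear losses $\sigma_ta_{j_t}$ with random signs, forces expected regret $m/2$ in $m$ rounds.

### 5.2 Losses that examine many points at once

Let $F$ be a class of functions from a set $\Omega$ into $[0,1]$. Regard a whole function as one action. Thus $X$ is a point, $A=[0,1]^\Omega$, and $\mathcal H=F$. Write

$$R_n(F)=\sup_{\omega_i\in\Omega}\mathbf E\sup_{f\in F}\frac1n\sum_i\sigma_if(\omega_i)$$

for the ordinary Rademacher average.

**Corollary 2.** Let $l(y,f)$ be convex in $f$ and 1-Lipschitz in the supremum norm. Then

$$\mathbf E\,r(\mathcal B)\le r^*+2R_{m+1}(F)+\eta.$$

If $\dim_P(F)\le d$ with $d\ge1$, the middle term is at most $C\sqrt{d/m}$.

*Proof.* By the bipolar theorem, the dual unit ball is the pointwise closed convex hull of the evaluations and their negatives. So $R_n=R_n(F)$ by Lemma 3. Apply Theorem 1 and (P3). □

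For example, let $y=(U,b)$ with $\emptyset\ne U\subseteq\Omega$ and $b\in[0,1]$, and put

$$l(y,f)=\sup_{\omega\in U}|f(\omega)-b|.$$

This is regression against an adversary who may move the input anywhere in $U$. The bound is the one we would have with no adversary. The compression bounds for robust learning in [MHS19, AH23] involve the dimension of the dual class, which can be exponential in $d$.

If $F$ and $b$ are Boolean, threshold the learned function at a single uniform random level in $(0,1)$. The probability that the resulting classifier errs somewhere in $U$ is exactly $l(y,f)$. The same bound therefore holds for the expected robust classification error.

### 5.3 Neural nets with many outputs

Let $V$ be a Hilbert space. Let $\Phi$ be a class of hidden units $\varphi:X\to[0,1]$ with $\dim_P(\Phi)\le d$, where $d\ge1$. Quasi-linear units on $N$ inputs with a fixed monotone squashing function have $d\le N+1$, with no bound on their weights [Hau92, Theorems 4 and 5].

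Let $\mathcal H$ consist of all finite sums

$$h(x)=\sum_j\varphi_j(x)\,v_j,\qquad\varphi_j\in\Phi,\quad v_j\in V,\quad\sum_j\|v_j\|\le S,$$

and let $A$ be the ball of radius $S$. This class is convex, so $\bar{\mathcal B}$ is again a net of the same kind.

**Corollary 3.** Let the loss be convex and $K$-Lipschitz, and let $0<\epsilon\le KS$ and $\eta\le\epsilon/3$. Then $\bar{\mathcal B}$ has excess risk at most $\epsilon$, with probability at least $1-\delta$, for a sample of size

$$O\Big(\frac{K^2S^2}{\epsilon^2}\Big(d+\ln\frac1\delta\Big)\Big).$$

This holds whatever the numbers of hidden units and outputs.

*Proof.* Identify each $g_i$ with a vector of norm at most $K$. Then

$$\sup_{h\in\mathcal H}\sum_i\sigma_ig_i(h(x_i))=S\sup_{\varphi\in\Phi}\Big\|\sum_i\sigma_i\varphi(x_i)g_i\Big\|.$$

Let $\xi$ be a standard Gaussian vector in the span of the $g_i$. For $v$ in this span, $\|v\|=\sqrt{\pi/2}\,\mathbf E|\langle v,\xi\rangle|$. Move the supremum inside the expectation over $\xi$, and use (P3) with $w_i=\langle g_i,\xi\rangle$. Since $\mathbf E\sum_iw_i^2\le nK^2$, we get $R_n\le CKS\sqrt{d/n}$. Now apply part 1 of Theorem 2 with $M=2KS$. □

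### 5.4 The number of minimizations

The exact average in Definition 3 has exponentially many terms or more. Let $\mathcal B_N$ instead average the minimizers of $N$ independent random halves. Definition 1 implies that

$$l(y,a)-l(y,b)\le\sup_{g\in G}g(a-b).$$

Symmetrizing over the $N$ draws therefore gives

$$\mathbf E\,r(\mathcal B_N)\le\mathbf E\,r(\mathcal B)+2\sup_{x,\,h_1,\dots,h_N}\mathbf E\sup_{g\in G}\frac1N\sum_{j=1}^N\sigma_jg(h_j(x)).$$

In the setting of section 5.3 the added term is at most $2KS/\sqrt N$, so $N=m$ preserves the bound on expected risk up to a constant factor. In section 5.2 it is a Rademacher average of the dual class. The dual class thus enters our bound on the number of minimizations, but not our bound on the number of examples.

## 6 Conclusion

For convex losses, the overfitting of individual empirical minimizers in large action spaces can be removed by averaging. What remains is the fluctuation of one real-valued class, and in the worst case over losses that fluctuation cannot be avoided.

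Convexity cannot simply be dropped. Let $e_1,\dots,e_k$ be orthonormal. Let $y$ contain a hidden index $j^*$ and each other index with probability $1/2$, and put

$$l(y,a)=\min\Big\{\tfrac12,\ \min_{j\in y}\|a-e_j\|\Big\}.$$

This loss is 1-Lipschitz on the unit ball, and $r^*=0$. Every action farther than $1/2$ from $e_{j^*}$ has risk at least $1/4$, and $m$ examples cannot locate $j^*$ when $k$ is much larger than $2^m$.

Two limitations remain. First, Theorem 4 concerns the worst loss with a given set of slopes. A particular loss may be easier, and the constant factor lower bound applies only to methods with values in $\mathrm{co}(\mathcal H)$. Second, we have assumed access to an empirical minimizer. We do not know when the optimal sample size can be reached in polynomial time.

## 7 Appendix: proof of Lemma 5

Let $\xi_j\in[0,M]$ be a finite adapted sequence with conditional means $\bar\xi_j$ given the past. For $|s|\le1$, the conditional mean of $e^{s\xi_j/M}$ is at most

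$$1+(e^s-1)\bar\xi_j/M\le e^{(s+s^2)\bar\xi_j/M}.$$

Put $\Delta=M\ln(4/\delta)/\lambda$. Taking $s=\pm\lambda$ and using Markov's inequality, we find that each of

$$\sum\xi_j\le(1+\lambda)\sum\bar\xi_j+\Delta,\qquad(1-\lambda)\sum\bar\xi_j\le\sum\xi_j+\Delta\tag{6}$$

fails with probability at most $\delta/4$.

Fix $h\in\mathcal H$. Let $n$ run over $\lceil m/2\rceil<n\le m$. There are $k=\lfloor m/2\rfloor\ge m/3$ such values. Write $\mathcal B_{(n)}=\mathcal B(z_1,\dots,z_{n-1})$, and define

$$e_n=l(y_n,\mathcal B_{(n)}(x_n)),\qquad e_n'=l(y_n,h(x_n)),\qquad s_n=\frac1n\sum_{i\le n}l(y_i,h(x_i)).$$

In forward time, the conditional means of $e_n$ and $e'_n$ are $r(\mathcal B_{(n)})$ and $r(h)$.

For backward time, let $\mathcal G_n$ consist of the events that are invariant under permutations of the first $n$ examples. Then $\mathcal G_n\subseteq\mathcal G_{n-1}$. Since $\mathcal B$ is symmetric, both $e_n$ and $e'_n$ are $\mathcal G_{n-1}$-measurable. By exchangeability and the hypothesis,

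$$\mathbf E(e_n'\mid\mathcal G_n)=s_n,\qquad\mathbf E(e_n\mid\mathcal G_n)=\frac{\Lambda(z_1,\dots,z_n)}n\le cs_n+\rho.$$

Apply (6) to each sequence, once in each direction of time. With probability at least $1-\delta$,

$$(1-\lambda)\sum r(\mathcal B_{(n)})\le\sum e_n+\Delta\le(1+\lambda)\sum(cs_n+\rho)+2\Delta$$

and

$$(1-\lambda)\sum s_n\le\sum e'_n+\Delta\le(1+\lambda)\,k\,r(h)+2\Delta.$$

Let $\kappa=(1+\lambda)/(1-\lambda)$. Since $\lambda\le1/5$, we have $\kappa\le3/2$ and $\kappa^2\le1+7\lambda$. By convexity of the loss,

$$r(\bar{\mathcal B})\le\frac1k\sum r(\mathcal B_{(n)})\le c\kappa^2r(h)+\kappa\rho+\frac{2(1+c\kappa)}{1-\lambda}\cdot\frac\Delta k.$$

The last term is at most $10\Delta/k\le30\Delta/m$. This proves the bound with $r(h)$ in place of $r^*$.

Finally, choose a sequence of rules whose risks decrease to $r^*$. The events that the corresponding bounds hold form a decreasing sequence, so their intersection also has probability at least $1-\delta$. □

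## References

[ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[AH23] I. Attias, S. Hanneke. Adversarially robust PAC learnability of real-valued functions. *ICML*, 2023.

[Bre96] L. Breiman. Bagging predictors. *Machine Learning* 24, 1996.

[BY02] P. Bühlmann, B. Yu. Analyzing bagging. *Annals of Statistics* 30, 2002.

[CLY24] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

[DJT95] J. Diestel, H. Jarchow, A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

[DKY24] S. Dughmi, Y. Kalayci, G. York. Is transductive learning equivalent to PAC learning? arXiv:2405.05190.

[Fel16] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

[FR19] D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. Preprint, 2019.

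[Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation* 100, 1992.

[HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115, 1994.

[Jam78] R. C. James. Nonreflexive spaces of type 2. *Israel Journal of Mathematics* 30, 1978.

[Lar23] K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.

[LDZK19] Y. Lei, Ü. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory* 65, 2019.

[LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[Mau16] A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

[MHS19] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

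[Mon26] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026. (Cited from memory; no proof here depends on it.)

[Pis75] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics* 20, 1975.

[SBW24a] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR* 25, 2024.

[SBW24b] J. Soloff, R. F. Barber, R. Willett. Stability via resampling: statistical problems beyond the real line. Preprint, 2024.

[Sri12] K. Sridharan. *Learning from an Optimization Viewpoint*. PhD thesis, Toyota Technological Institute at Chicago, 2012.

[SSSS10] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR* 11, 2010.

[SST11] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[ST10] K. Sridharan, A. Tewari. Convex games in Banach spaces. *COLT*, 2010.

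[vdVW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
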